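# Trivial Lifting in Constant Time after Preprocessing, in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trivial lifting supplies the coefficients of the integer non-basic variables in a multi-row intersection cut. Fukasawa, Poirrier and Xavier showed that, for two rows, each coefficient takes constant time once the maximal lattice-free set has been preprocessed. We prove the same for every fixed number $n$ of rows, counting arithmetic operations, comparisons, floors and table look-ups at unit cost. For $n\ge3$ and a set described by $\varphi$-bit integers, the preprocessing takes $O(\varphi^{n-1})$ operations on numbers of polynomial size. If only linear operations, comparisons and floors are allowed, as in the two-row method, the worst-case cost per coefficient is $\Theta(\log\varphi)$ for every fixed $n\ge3$. For two rows, we give a closed formula with four evaluations of the gauge, valid for every planar convex body after a unimodular transformation. The previous bounds for maximal lattice-free polygons were six or eighteen evaluations, depending on the type.

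**Keywords** lifting · cutting planes · lattice-free sets

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Multi-row cutting planes for mixed-integer programs are commonly derived from the model

$$x=f+\sum_{r\in R}r s_r+\sum_{w\in W}w y_w,\qquad x\in\mathbb Z^n,\quad s\in\mathbb R_+^R,\quad y\in\mathbb Z_+^W, \tag{1}$$

whose data come from $n$ rows of a simplex tableau [1, 11]. Let $B\subseteq\mathbb R^n$ be a closed convex set whose interior contains $f$ and no integer point, and let $\psi$ be the gauge of $B-f$. By results of Balas [4], Gomory and Johnson [15], and Balas and Jeroslow [5], the inequality $\sum_r\psi(r)s_r+\sum_w\pi(w)y_w\ge1$ is valid for (1), where

$$\pi(w)=\inf_{k\in\mathbb Z^n}\psi(w+k) \tag{2}$$

is the *trivial lifting* of $\psi$. One cut requires (2) to be solved for many rays $w$ and a single set $B$. It is therefore natural to preprocess $B$ and to measure the remaining cost per ray.

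For $n=2$, closed formulas for special triangles were used by Dey and Wolsey [11] and by Basu, Bonami, Cornuéjols and Margot [6]. Fukasawa, Poirrier and Xavier [14] obtained constant time for all maximal lattice-free sets in the plane. Their algorithm evaluates $\psi$ twice on each lattice line that it visits. It visits at most three lines for quadrilaterals and triangles of types 1 and 2, and at most nine for triangles of type 3 [14, Theorems 17 and 19]. For non-maximal sets their bound depends on the set. They leave the worst-case analysis in higher dimensions open.

For general $n$, Basu and Sankaranarayanan [8] compute $\pi$ in time $O(n2^n)$ for one family of sets, the generalized cross-polyhedra. For other rational polyhedra, one can solve (2) as a mixed-integer program in fixed dimension [2, 21]. Even with Eisenbrand's algorithm [12], the bound on the number of operations per ray is then linear in the encoding length. The closest general result that allows preprocessing is the partitioning theorem of Kannan [18], as strengthened by Eisenbrand and Shmonin [13]. It divides the right-hand sides of an integer feasibility problem in fixed dimension into polynomially many regions, each with a constant number of candidate solutions. It does not locate the relevant region in constant time, and in (2) the right-hand side also depends on the unknown optimal value.

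In this paper, we extend the constant-time theorem of [14] to all maximal lattice-free sets in every fixed dimension (Theorem 9), and to all polytopes with a bounded number of facets (Theorem 8). The preprocessing produces a finite table that depends only on $B$ and serves all real $f$ and $w$. If $n\ge3$ and $B$ is described by integers of absolute value at most $2^\varphi$, the table has $O(\varphi^{n-2})$ entries and is built with $O(\varphi^{n-1})$ operations. We also show that the two-row method could not have been extended without a new kind of operation. For fixed $n\ge3$, algorithms made of linear operations, comparisons and floors need $\Theta(\log\varphi)$ steps per ray in the worst case, whatever the preprocessing (Theorem 12). Finally, in the plane we reduce the number of lines to two, for every convex body (Theorem 14).

Our algorithm uses Lenstra's branching on flat directions [21] and rounding in a reduced basis [3, 20]. Grouping slacks by powers of two goes back to Hayes and Larman [16] and Cook, Hartmann, Kannan and McDiarmid [10]. The main new step is to find, without knowing $\pi(w)$, a constant number of stored bases one of which is suitable for branching or rounding.

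Throughout, an *operation* is an addition, subtraction, multiplication, division, comparison or floor of real numbers, or an access to an array. The constants in $O(\cdot)$ depend only on the dimension and the number of facets. We say that $B=\{x:Ax\le b\}$ has *size* $\varphi\ge2$ if $A$ and $b$ are integral with entries of absolute value at most $2^\varphi$.

## 2 Main algorithm

Let $n\ge2$, and let $B=\{x\in\mathbb R^n:Ax\le b\}$ be a polytope with $f$ in its interior and one inequality for each of its $m$ facets. It need not be lattice-free. If $a_i$ is the $i$-th row of $A$ and $c=b-Af>0$, then $\psi(r)=\max_i a_ir/c_i$.

Let $\mu$ be the covering radius of $B$, the least number with $\mu B+\mathbb Z^n=\mathbb R^n$. Every $w$ has an integer translate in $\mu(B-f)$, so $\pi\le\mu$. The *width* of $B$ along a row vector $h$ is $\omega_h(B)=\max_{x\in B}hx-\min_{x\in B}hx$. Its minimum over nonzero integral $h$ is the *lattice width*.

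Put $d=n-1$. Let $\bar A$, with rows $\bar a_i$, consist of the first $d$ columns of $A$. It has rank $d$. We assume that the following hold for positive integers $C_0$ and $U$, where $C_0$ depends only on $n$. Section 3 shows how to arrange this.

* **(P1)** $\mu\,\omega_{(0,\dots,0,1)}(B)\le C_0$.
* **(P2)** $\mu(b_i-a_iy)\le U$ for all $i$ and all $y\in B$.
* **(P3)** If $u\in\mathbb Z^d$ and $\|\bar Au\|_\infty\le U$, then every nonzero entry of $\bar Au$ has absolute value at least $1$.

If $k$ is optimal for (2), then $0$ and $w+k$ both lie in $\mu(B-f)$, so $|w_n+k_n|\le C_0$. We therefore try each such value $\ell$ of $k_n$ and consider

$$\Psi(x)=\psi\big(w+(x,\ell)\big),\qquad \sigma_i(x,t)=tc_i-a_i\big(w+(x,\ell)\big)\qquad(x\in\mathbb R^d).$$

Thus $\Psi(x)\le t$ exactly when all the slacks $\sigma_i(x,t)$ are nonnegative, and $\Psi(x)<t$ exactly when they are all positive.

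The algorithm explores nonempty affine subspaces $H\subseteq\mathbb R^d$, each given by linearly independent equations. For such an $H$, let $t_0=\min_{x\in H}\Psi(x)$, and for $t\ge t_0$ define

$$P(t)=\{x\in H:\Psi(x)\le t\},\qquad M_i(t)=\max_{x\in P(t)}\sigma_i(x,t).$$

Let $\bar x(t)\in P(t)$ be the average of $m$ maximizers, one for each $i$. Then, for all $i$ and all $\delta\ge0$,

$$\sigma_i(\bar x(t),t)\ge M_i(t)/m,\qquad M_i(t+\delta)\ge M_i(t)+c_i\delta. \tag{3}$$

We only need the orders of magnitude of these slacks between $1$ and $U$. Accordingly, put

$$\hat M_i(t)=\min\{U,\max\{1,M_i(t)\}\},\qquad e_i(t)=\lfloor\log_2\hat M_i(t)\rfloor+2,\qquad E=\lfloor\log_2U\rfloor+2.$$

The first proposition shows that, as $t$ varies, these orders of magnitude stay close to a constant number of lines. We write $\mathbf 1_J$ for the incidence vector of a set $J$.

**Proposition 1.** *With $O(1)$ operations one can compute $t_0$, $\bar x(t_0)$ and a set $T\subseteq[t_0,\infty)$ of $O(1)$ numbers with the following property. For every $t^*\ge t_0$ there are $t\in T$, $J\subseteq\{1,\dots,m\}$ and $s\in\mathbb Z_+$ such that $e^*=e(t)-s\mathbf 1_J$ satisfies*

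$$\hat M_i(t^*)\le2^{e_i^*}\le8\hat M_i(t^*)\qquad\text{for all } i. \tag{4}$$

*In particular, $e^*\in\{0,\dots,E\}^m$. If $t^*=t_0$, one can take $s=0$.*

*Proof.* We obtain $t_0$ and $\bar x(t_0)$ by enumerating the basic solutions of linear programs of constant size. By duality, $M_i$ is the minimum of $O(1)$ affine functions of $t$, one for each basic feasible dual solution. Intersect these functions with each other and with the constants $1$ and $U$. This gives $t_0<t_1<\dots<t_q$, with $q=O(1)$, such that every $\hat M_i$ is affine on each $[t_p,t_{p+1}]$ and on $[t_q,\infty)$. Being bounded, $\hat M_i$ is constant on $[t_q,\infty)$.

On $[t_p,t_{p+1}]$ write $\hat M_i(t_p+\tau)=\alpha_i+\beta_i\tau$, where $\alpha_i\ge1$ and $\beta_i\ge0$. Let $T$ consist of $t_0,\dots,t_q$ and, for each $p<q$, the points $t_p+\alpha_i/\beta_i$ with $\beta_i>0$ that lie in $[t_p,t_{p+1}]$. By definition,

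$$2^{e_i(t)-2}\le\hat M_i(t)<2^{e_i(t)-1}. \tag{5}$$

If $t^*=t_0$ or $t^*\ge t_q$, take $s=0$ and $t=t_0$ or $t=t_q$, respectively.

Otherwise, let $t'<t$ be the consecutive elements of $T$ with $t'<t^*\le t$. They lie in one interval $[t_p,t_{p+1}]$. Put

$$\tau=t-t_p,\qquad \rho=(t^*-t_p)/\tau\in(0,1],\qquad J=\{i:\beta_i\tau>\alpha_i\}.$$

For $i\notin J$ we have $\alpha_i\le\hat M_i(t^*)\le\hat M_i(t)\le2\alpha_i$, and hence

$$\tfrac12\hat M_i(t)\le\hat M_i(t^*)\le\hat M_i(t).$$

For $i\in J$, the point $t_p+\alpha_i/\beta_i$ belongs to $T$ and is smaller than $t$, so it is at most $t'$. Thus $\alpha_i\le\beta_i\rho\tau$, and

$$\rho\hat M_i(t)\le\hat M_i(t^*)\le2\rho\hat M_i(t).$$

Choose $s$ with $2^{-s-1}<\rho\le2^{-s}$. These bounds and (5) give (4). □

Next we attach a lattice basis to each order of magnitude. A *row basis* is a set $I$ of $d$ indices for which $\bar A_I$ is nonsingular. For $e$ in the grid $G_I=\{0,\dots,E\}^I$, consider the Euclidean norm

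$$\|x\|_{I,e}=\Big(\sum_{i\in I}\big(2^{-e_i}\bar a_ix\big)^2\Big)^{1/2},$$

which is nonincreasing in $e$. Fix a basis $v^1,\dots,v^d$ of $\mathbb Z^d$ that is LLL-reduced for this norm. Let $h^1,\dots,h^d$ be the integral row vectors with $x=\sum_j(h^jx)v^j$ for all $x$. The product of the lengths of the $v^j$ is at most $2^{d(d-1)/4}$ times the determinant of the lattice in this norm [20, (1.6)]. Cramer's rule and Hadamard's inequality therefore give

$$|h^jx|\,\|v^j\|_{I,e}\le2^{d^2}\|x\|_{I,e}\qquad(x\in\mathbb R^d). \tag{6}$$

Set

$$\theta=\frac1{16md^2},\qquad C_1=\frac{d\,2^{d^2}}{\theta}.$$

We call $v^j$ a *short vector* of $e$ if $\|v^j\|_{I,e}\le\theta$, and a *long vector* of $e$ otherwise.

For nonempty $J\subseteq I$, the *$J$-line* through $e$ consists of the points $e+s\mathbf 1_J\in G_I$ with $s\in\mathbb Z$, ordered by $s$. A point is *marked* on this line if its successor has a short vector outside the span of the short vectors of the point and of all its predecessors. The span grows after each mark, so a line has at most $d$ marked points. Let $\mathcal M(I,e)$ consist of $e$ and the marked points of the $2^d-1$ lines through $e$. This set has $O(1)$ elements.

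**Algorithm 2** Trivial lifting

```
 1: function TrivialLifting(B, f, w)
 2:     η ← +∞
 3:     for each integer ℓ with |w_n + ℓ| ≤ C_0 do Search(ℓ, R^d)
 4:     return η

 5: procedure Search(ℓ, H)
 6:     if H is a single point z then
 7:         if z is integral then η ← min{η, Ψ(z)}
 8:         return
 9:     compute x̄ = x̄(t_0) and T as in Proposition 1
10:     for each t ∈ T, each row basis I and each e' ∈ M(I, e(t)_I) do
11:         let v^1,…,v^d and h^1,…,h^d be the vectors attached to (I, e')
12:         η ← min{η, Ψ(Σ_j ⌊h^j x̄⌋ v^j)}
13:         for each j such that h^j is not constant on H do
14:             for each integer γ with |γ − ⌊h^j x̄⌋| ≤ C_1 do
15:                 Search(ℓ, H ∩ {x : h^j x = γ})
```

The proof of correctness rests on two estimates. The first keeps an optimal solution close to $\bar x(t_0)$. The second shows that rounding along short vectors preserves a fixed fraction of every slack.

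**Lemma 3.** *Suppose that $(x^*,\ell)$ is optimal for (2) and that $x^*\in H$. Let $t^*=\pi(w)$, and let $e^*\in\{0,\dots,E\}^m$ satisfy (4). Choose a row basis $I$ maximizing $|\det\bar A_I|\prod_{i\in I}2^{-e_i^*}$, and write $\|\cdot\|_*=\|\cdot\|_{I,e^*_I}$. Then:*

*(i) $\|x^*-\bar x(t_0)\|_*\le d$.*

*(ii) Let $u^1,\dots,u^r\in\mathbb Z^d$, with $r\le d$, satisfy $\|u^j\|_*\le\theta$. If $z=\bar x(t^*)-\sum_j\lambda_ju^j$ with $\lambda_j\in[0,1]$, then $\sigma_i(z,t^*)\ge M_i(t^*)/(2m)$ for all $i$.*

*Proof.* (i) For $x\in P(t^*)$ we can write $w+(x,\ell)=t^*(y-f)$ with $y\in B$. Since $t^*\le\mu$, (P2) gives $\sigma_i(x,t^*)=t^*(b_i-a_iy)\le U$. Hence $M_i(t^*)\le\hat M_i(t^*)\le2^{e_i^*}$. Both $x^*$ and $\bar x(t_0)$ lie in $P(t^*)$, so their $i$-th slacks at $t^*$ lie in $[0,2^{e_i^*}]$. Therefore $|\bar a_i(x^*-\bar x(t_0))|\le2^{e_i^*}$, which implies (i).

(ii) By Cramer's rule and the choice of $I$, each row $2^{-e_i^*}\bar a_i$ is a linear combination of the rows $2^{-e_l^*}\bar a_l$, $l\in I$, with coefficients in $[-1,1]$. With (4), this gives

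$$|\bar a_iu^j|\le d\theta\,2^{e_i^*}\le\frac{\hat M_i(t^*)}{2md}\qquad(i=1,\dots,m).$$

In particular, $\|\bar Au^j\|_\infty\le U$. If $M_i(t^*)<1$, then $|\bar a_iu^j|<1$, and (P3) forces $\bar a_iu^j=0$. Otherwise $\hat M_i(t^*)\le M_i(t^*)$. In both cases $|\bar a_iu^j|\le M_i(t^*)/(2md)$, and (ii) follows from (3). □

**Proposition 4.** *Algorithm 2 returns $\pi(w)$.*

*Proof.* Every finite value assigned to $\eta$ has the form $\psi(w+k)$ with $k\in\mathbb Z^n$, so $\eta\ge\pi(w)$. Fix an optimal solution $(x^*,\ell)$. Line 3 tries this $\ell$. We show, by induction on $\dim H$, that Search$(\ell,H)$ finds the value $t^*=\pi(w)$ whenever $x^*\in H$. This is clear if $\dim H=0$.

Let $\dim H\ge1$ and $V=H-x^*$. Take $t,J,s,e^*$ from Proposition 1, with $s=0$ if $t^*=t_0$. Take $I$ from Lemma 3, and put $e=e(t)_I$.

Suppose first that some $e'\in\mathcal M(I,e)$ with $e'\ge e_I^*$ has a long vector $v^j$ for which $h^j$ is not constant on $H$. By (6) and Lemma 3(i),

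$$|h^j(x^*-\bar x)|\le\frac{2^{d^2}}\theta\|x^*-\bar x\|_{I,e'}\le\frac{2^{d^2}}\theta\|x^*-\bar x\|_*\le C_1.$$

Line 14 then tries $\gamma=h^jx^*$, and the induction hypothesis applies. We may therefore assume the following:

$(\ast)$ For every $e'\in\mathcal M(I,e)$ with $e'\ge e_I^*$, the space $V$ lies in the span of the short vectors of $e'$.

If $t^*=t_0$, then $e=e_I^*$. By $(\ast)$, the number $h^j\bar x=h^jx^*$ is an integer for each long vector $v^j$ of $e$. Thus, for $e'=e$, the point $z$ evaluated in line 12 is obtained by subtracting from $\bar x=\bar x(t^*)$ a combination of short vectors with coefficients in $[0,1)$. Lemma 3(ii) gives $\Psi(z)\le t^*$, as required.

It remains to show that $t^*>t_0$ contradicts $(\ast)$. Let

$$S=\operatorname{span}\{u\in\mathbb Z^d:\|u\|_*\le\theta\}.$$

We claim that $V\subseteq S$. If $e=e_I^*$, this follows from $(\ast)$ with $e'=e$. Otherwise $e_I^*$ precedes $e$ on a $(J\cap I)$-line. Let $e'$ be the first point from $e_I^*$ onward that is marked on this line or equals $e$. Then $e'\in\mathcal M(I,e)$ and $e'\ge e_I^*$. No point from $e_I^*$ up to, but excluding, $e'$ is marked. Hence the short vectors of $e'$ lie in the span of the short vectors of $e_I^*$ and its predecessors. All of the latter lie in $S$, because the norms are nonincreasing along the line. Now $(\ast)$ proves the claim.

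We can thus write $\bar x(t^*)-x^*=\sum_{j=1}^r\lambda_ju^j$, with $r\le d$, $u^j\in\mathbb Z^d$ and $\|u^j\|_*\le\theta$. Lemma 3(ii) applies to the integer point

$$z=x^*+\sum_j\lfloor\lambda_j\rfloor u^j=\bar x(t^*)-\sum_j(\lambda_j-\lfloor\lambda_j\rfloor)u^j.$$

By (3), $M_i(t^*)\ge c_i(t^*-t_0)>0$ for every $i$. All slacks of $z$ at $t^*$ are therefore positive. So $\Psi(z)<\pi(w)$, a contradiction. □

## 3 Preprocessing step

In this section we establish (P1)–(P3), store the bases and marks, and prepare the computation of the logarithms $e_i(t)$. None of this depends on $f$ or $w$. Note that applying one unimodular matrix to $B$, $f$ and $w$ leaves $\pi(w)$ unchanged.

We use two standard facts in fixed dimension. The flatness theorem bounds the product of the covering radius and the lattice width of a convex body by a constant [19]. For an integral lattice basis with $O(\varphi)$-bit entries, the LLL algorithm takes $O(\varphi)$ operations on $O(\varphi)$-bit integers [20, (1.26)].

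**Lemma 5.** *After a unimodular transformation and a scaling of $(A,b)$, properties (P1)–(P3) hold for some $U$. If $B$ has size $\varphi$, this takes $O(\varphi)$ operations, the new description has size $O(\varphi)$, and $U=2^{O(\varphi)}$.*

*Proof.* We obtain (P1) as in [21]. Choose vertices $y^0,\dots,y^n$ of $B$ that span a simplex of maximum volume. Every vertex of $B$ then equals $y^0+\sum_j\lambda_j(y^j-y^0)$ with $|\lambda_j|\le1$. If $\|h\|$ denotes the Euclidean length of $\big(h(y^j-y^0)\big)_{j=1}^n$, it follows that

$$\|h\|/\sqrt n\le\omega_h(B)\le2\sqrt n\,\|h\|.$$

Take an LLL-reduced basis of the integral row vectors for this norm. Its first vector is shortest up to a factor $2^{(n-1)/2}$ [20, (1.11)], so it attains the lattice width up to a constant factor. Use the basis vectors as new coordinates, placing this vector last. The flatness theorem gives (P1).

Choose an integer $U$ satisfying (P2). Only finitely many $u\in\mathbb Z^d$ satisfy $\|\bar Au\|_\infty\le U$. Multiplying $A$, $b$ and $U$ by the same large integer preserves this finite set and (P2), and yields (P3).

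For integral data, (P3) is automatic and no scaling is needed. The vertices of $B$ have $O(\varphi)$-bit coordinates with a common denominator $D=2^{O(\varphi)}$. So the reduction above takes $O(\varphi)$ operations and gives a description of size $O(\varphi)$. The set $nDB$ contains a translate of a parallelepiped spanned by $n$ independent integer vectors, whence $\mu\le nD$. We can take $U=\lceil nD\max_{i,y}(b_i-a_iy)\rceil$, where $y$ ranges over the vertices. □

**Lemma 6.** *There is a table of $O(E^{d-1})$ integers from which, given $I$ and $e\in G_I$, the vectors $v^j,h^j$ and the set $\mathcal M(I,e)$ can be retrieved with $O(1)$ operations. If $B$ has size $\varphi$, the entries have $O(\varphi)$ bits and can be computed with $O(\varphi^d)$ operations.*

*Proof.* The norms at $e$ and at $e-(\min_{i\in I}e_i)\mathbf 1_I$ are proportional. We use the same basis for both and store it at the latter point. The marks of the $J$-line through $e$ are stored at its first point, $e-(\min_{i\in J}e_i)\mathbf 1_J$. Both storage points have a zero coordinate, and $G_I$ has $O(E^{d-1})$ such points.

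If $B$ has size $\varphi$, then $E=O(\varphi)$. After scaling the norms by $2^E$, each of the $O(\varphi^{d-1})$ reductions has integral $O(\varphi)$-bit data and takes $O(\varphi)$ operations. To find the marks, we traverse each line while keeping a maximal independent set of the short vectors seen so far. This takes $O(1)$ operations per grid point. □

If $\lfloor\log_2y\rfloor$ is available as an operation, like the exponent of a floating-point number, the preprocessing is complete. The next lemma removes the need for this operation. That integer division evaluates a fixed polynomial on a bounded range in constant time was observed by Mansour, Schieber and Tiwari and by Bshouty; see [24, Section 2].

**Lemma 7.** *With $O(E)$ operations one can compute $2^0,\dots,2^E$ and three integers of $O(E^3)$ bits, from which $\lfloor\log_2y\rfloor$ is obtained with $O(1)$ operations for every real $y\in[1,U]$.*

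*Proof.* Put $x=\lfloor y\rfloor$ and $\nu=\lfloor\log_2x\rfloor=\lfloor\log_2y\rfloor$. Consider

$$g(x)=\sum_{j=0}^E\frac{x}{x+2^j}=\frac{p(x)}{q(x)},\qquad q(x)=\prod_{j=0}^E(x+2^j).$$

The $j$-th term lies between $1-2^{j-\nu}$ and $1$ if $j\le\nu$, and between $0$ and $2^{\nu+1-j}$ if $j>\nu$. Hence $\nu-1<g(x)<\nu+3$. Once $g(x)$ is known, a constant number of comparisons with stored powers of two determines $\nu$.

The polynomials $p$ and $q$ have degree $E+1$ and nonnegative integer coefficients. Store

$$Z=U+p(U)+q(U)+1,\qquad p(Z),\qquad q(Z).$$

The sum and product above give these numbers in $O(E)$ operations. The first has $O(E^2)$ bits and the other two have $O(E^3)$ bits. Since $Z\equiv x\pmod{Z-x}$ and $0\le p(x),q(x)<Z-x$, the numbers $p(x)$ and $q(x)$ are the remainders of $p(Z)$ and $q(Z)$ on division by $Z-x$. □

## 4 Complexity analysis

We first count the operations of Algorithm 2 for polytopes, and then treat maximal lattice-free sets, which may be unbounded. Subsection 4.3 determines the cost of giving up nonlinear operations.

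### 4.1 Polytopes in general

**Theorem 8.** *Fix $n\ge2$ and $m$. For every full-dimensional polytope $B\subseteq\mathbb R^n$ with at most $m$ facets, there is a finite table with which $\pi(w)$ is computed exactly in $O(1)$ operations, for all $f\in\operatorname{int}B$ and $w\in\mathbb R^n$.*

*If $B$ has size $\varphi$, the table consists of $O(\varphi^{n-2}+\varphi)$ integers and is built with $O(\varphi^{n-1})$ operations. All but three of these integers have $O(\varphi)$ bits. The remaining three have $O(\varphi^3)$ bits, and are unnecessary if $\lfloor\log_2(\cdot)\rfloor$ counts as an operation.*

*Proof.* Store the transformation and the description from Lemma 5, together with the data of Lemmas 6 and 7. Given $f$ and $w$, transform them and run Algorithm 2. The result is correct by Proposition 4. By Proposition 1 and Lemmas 6 and 7, each call of Search performs $O(1)$ operations of its own and makes $O(1)$ recursive calls. Each recursive call lowers $\dim H$ by one, and line 3 makes at most $2C_0+1$ initial calls. The total is therefore $O(1)$. The bounds on the table follow from the same lemmas with $d=n-1$ and $E=O(\varphi)$. □

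When $B$, $f$ and $w$ are rational, all intermediate numbers have polynomial encoding length, since they arise from the input and the table by a constant number of operations.

### 4.2 Maximal lattice-free sets

By a theorem of Lovász [22] (see also [7]), a full-dimensional maximal lattice-free set is a polyhedron with at most $2^n$ facets, and is the sum of a polytope and a rational linear space. Also, a full-dimensional lattice-free polytope is maximal if each facet has an integer point in its relative interior.

**Theorem 9.** *Fix $n\ge3$. For every full-dimensional maximal lattice-free set $B\subseteq\mathbb R^n$, there is a finite table with which $\pi(w)$ is computed exactly, for all $f\in\operatorname{int}B$ and $w\in\mathbb R^n$, in a number of operations that depends only on $n$.*

*If $B$ has size $\varphi$, the table consists of $O(\varphi^{n-2})$ integers, with bit lengths as in Theorem 8, and is built with $O(\varphi^{n-1})$ operations.*

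*Proof.* A unimodular transformation maps $B$ to $B'\times\mathbb R^{n-n'}$, where $B'\subseteq\mathbb R^{n'}$ is a polytope with at most $2^n$ facets. If $B$ has size $\varphi$, we find it by bringing $A$ to column echelon form with a constant number of extended gcd computations. This takes $O(\varphi)$ operations and produces entries of $O(\varphi)$ bits. In the new coordinates, $\psi$ and $\pi$ depend only on the first $n'$ components. If $n'\ge2$, apply Theorem 8 to $B'$. If $n'=1$, then $k_1=-\lfloor w_1\rfloor$ or $k_1=-\lfloor w_1\rfloor-1$ is optimal. □

### 4.3 Linear algorithms

Fix $B$ and $f$. A *linear algorithm* is a finite rooted tree whose variables are initially the components of $w$. It has three kinds of nodes:

* A *rounding node* has one child. It introduces a new variable, equal to the floor of an affine function of the existing variables.
* A *test node* has two children. It branches according to whether an affine function of the variables is nonnegative.
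* A *leaf* returns an affine function of the variables.

The *depth* is the largest number of rounding and test nodes on a path. The tree and its real coefficients may depend on $B$ and $f$ in any way. Thus preprocessing is unlimited, but stored coefficients are selected only through tests. For a fixed maximal lattice-free polygon and a fixed $f$, the method of [14] is a linear algorithm of constant depth.

The next lemma adapts the parity argument in the midpoint lemma of Lubin, Vielma and Zadik [23].

**Lemma 10.** *Suppose that there are $N$ rays, any two distinct members $w,w'$ of which satisfy*

$$\pi\Big(\frac{w+w'}2\Big)\ne\frac{\pi(w)+\pi(w')}2.$$

*Then every linear algorithm computing $\pi$ has depth at least $\log_2N$.*

*Proof.* For each input, record one bit at each non-leaf node visited: the outcome of the test, or the parity of the floor. The record determines the path, so a tree of depth $D$ has at most $2^D$ records.

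Suppose that $w$ and $w'$ have the same record. We claim that their midpoint follows the same path, with each variable equal to the average of its two values. Averaging preserves the common outcome of a test. At a rounding node, suppose that $z\le y<z+1$ and $z'\le y'<z'+1$, with integers $z\equiv z'\pmod2$. Then $\lfloor(y+y')/2\rfloor=(z+z')/2$. The claim follows by induction along the path, so the output at the midpoint is the average of the two outputs. Hence the $N$ given rays have distinct records. □

We apply this to a thin tetrahedron. For an integer $N\ge1$, put

$$L=2^{7N},\qquad \alpha=\lfloor L^2/\sqrt2\rfloor/L^2,\qquad u(r)=r_2-\alpha r_1,\qquad v(r)=r_1+\alpha r_2.$$

Let $f=(\frac12,\frac12,0)$, and define

$$\psi_0(r)=\max\{|u(r)|+Lr_3,\ |v(r)|-Lr_3\},\qquad B_N=\Big\{x\in\mathbb R^3:\psi_0(x-f)\le\frac{1+\alpha}2\Big\}.$$

**Lemma 11.** *The set $B_N$ is a maximal lattice-free tetrahedron of size $21N$ with $f$ in its interior. Its trivial lifting admits $N$ rays as in Lemma 10.*

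*Proof.* We have $\psi_0(r)\ge L|r_3|$ and $\psi_0(r)\ge(|u(r)|+|v(r)|)/2$. So $B_N$ is bounded, and it contains no integer point with $x_3\ne0$. It is defined by four inequalities, all strict at $f$.

If $x\in\mathbb Z^2\times\{0\}$ and $r=x-f$, then $|r_1|,|r_2|\ge\frac12$. When $r_1$ and $r_2$ have the same sign, $|v(r)|\ge(1+\alpha)/2$. Otherwise $|u(r)|\ge(1+\alpha)/2$. Thus $B_N$ is lattice-free. Since $0<\alpha<1$, the four points of $\{0,1\}^2\times\{0\}$ lie in the relative interiors of four different facets, so $B_N$ is maximal. Multiplying its inequalities by $L^2$ gives integral data bounded by $L^3=2^{21N}$.

For $1\le y\le L/6$, define $w(y)\in\mathbb R^3$ by

$$u(w)=0,\qquad v(w)=\frac{y+1}2,\qquad w_3=\frac{y-1}{4L}.$$

This is an affine function of $y$. If $k\in\mathbb Z^3$ and $k_3\ne0$, then $\psi_0(w-k)\ge3L/4>(y+3)/4=\psi_0(w)$. Only $k_3=0$ can therefore be optimal, and substitution gives

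$$\frac{1+\alpha}2\,\pi(w(y))=\frac{y-1}4+F(y),\qquad F(y)=\min_{k\in\mathbb Z^2}\max\{|u(k)|,\ 1-v(k),\ v(k)-y\}. \tag{7}$$

For an integer $Q\ge1$, Dirichlet's approximation theorem gives $k\in\mathbb Z^2$ with $1\le k_1\le Q$ and $|u(k)|<1/Q$. Then $0\le k_2\le k_1$, so $1\le v(k)\le2Q$. Hence

$$F(y)\le1/Q\qquad\text{if } y\ge2Q. \tag{8}$$

For a lower bound, suppose that the maximum in (7) is less than $1$ for some $k$. Then $|u(k)|<1$ and $0<v(k)<2y$. Thus $k\ne0$ and $k_1^2+k_2^2\le u(k)^2+v(k)^2<5y^2$, so both $|k_1|$ and $|k_2+k_1/\sqrt2|$ are less than $3y$. As $|k_2^2-k_1^2/2|\ge\frac12$, we obtain

$$|u(k)|\ge\Big|k_2-\frac{k_1}{\sqrt2}\Big|-\frac{|k_1|}{L^2}\ge\frac1{6y}-\frac{3y}{L^2}\ge\frac1{12y}.$$

It follows that $F(y)\ge1/(12y)$ for all $1\le y\le L/6$.

Now take $y_j=2^{7j}$ for $0\le j<N$. For $i<j$, inequality (8) with $Q=y_j/4$ gives

$$F\Big(\frac{y_i+y_j}2\Big)\le\frac4{y_j}\le\frac1{32y_i}<\frac1{24y_i}\le\frac{F(y_i)+F(y_j)}2.$$

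By (7), the rays $w(y_j)$ have the required property. □

**Theorem 12.** *Fix $n\ge3$.*

*(i) For every maximal lattice-free set $B\subseteq\mathbb R^n$ of size $\varphi$ and every $f\in\operatorname{int}B$, some linear algorithm of depth $O(\log\varphi)$ computes $\pi$.*

*(ii) For every $\varphi\ge21$, there are such $B$ and $f$ for which every linear algorithm computing $\pi$ has depth at least $\log_2\lfloor\varphi/21\rfloor$.*

*Proof.* (i) Run the algorithm of Theorem 9, but compute each of its $O(1)$ logarithms by binary search, with $O(\log E)=O(\log\varphi)$ tests. The outcomes of the tests determine the table entries used. Along a fixed path, therefore, all the linear programs have constant matrices, and only their right-hand sides depend on $w$ and on earlier floors. In particular, the slopes of the affine functions in the proof of Proposition 1 are constants. So $t_0$, $\bar x$, the elements of $T$ and the values of $\hat M_i$ and $\Psi$ are obtained by affine operations and $O(1)$ tests. The remaining steps are $O(1)$ floors and comparisons.

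(ii) Apply Lemmas 10 and 11 with $N=\lfloor\varphi/21\rfloor$ to the maximal lattice-free set $B_N\times\mathbb R^{n-3}$. □

## 5 A closed formula in two dimensions

For $n=2$ no table of bases is needed. Let $B\subseteq\mathbb R^2$ be any compact convex set with $f$ in its interior. After a unimodular transformation, we may assume that its lattice width is attained along $(0,1)$.

For maximal lattice-free triangles and quadrilaterals, this preprocessing takes constant time from the input used in [14], which includes an integer point in the relative interior of each facet. Indeed, the first transformation of [14, Section 3] places $(0,0)$, $(1,0)$ and $(0,1)$ in $B$, so that $\omega_h(B)\ge\|h\|_\infty$. Hurkens [17] proved that a planar lattice-free convex set has lattice width at most $1+2/\sqrt3<3$. It therefore suffices to try the nonzero $h\in\{-2,\dots,2\}^2$.

We need a lower bound on horizontal chords. Bounds of this kind are developed by Bohnert [9, Section 2]. We claim no novelty for the following one, and prove it for completeness.

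**Lemma 13.** *Let $K\subseteq\mathbb R^2$ be a convex body whose lattice width is attained along $(0,1)$. Every horizontal chord of $K$ is at least as long as its distance to the nearer horizontal supporting line.*

*Proof.* Translate $K$ so that its second coordinate ranges over $[-\rho,\rho]$ and its middle chord is $[0,\lambda]\times\{0\}$. Supporting lines at the ends of this chord give $\alpha$ and $\beta$ with

$$\alpha x_2\le x_1\le\lambda+\beta x_2\qquad(x\in K).$$

Since $K$ has points at heights $\pm\rho$, we have $\rho|\alpha-\beta|\le\lambda$. Choose $j\in\mathbb Z$ with $|\alpha+\beta-2j|\le1$. Then

$$\begin{aligned}2\rho\le\omega_{(1,-j)}(K)&\le\lambda+\rho\big(|\alpha-j|+|\beta-j|\big)\\&=\lambda+\rho\max\{|\alpha+\beta-2j|,|\alpha-\beta|\}\le\lambda+\max\{\rho,\lambda\}.\end{aligned}$$

Thus $\lambda\ge\rho$. By concavity, the chord at height $y$ has length at least $(1-|y|/\rho)\lambda\ge\rho-|y|$. □

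Let $p$ and $q$ be a highest and a lowest point of $B-f$, so that $q_2<0<p_2$. Define $\xi(y)=yp_1/p_2$ for $y\ge0$ and $\xi(y)=yq_1/q_2$ for $y<0$. By positive homogeneity, $\xi(y)$ minimizes $\psi(\cdot,y)$ over $\mathbb R$.

**Theorem 14.** *Let $B\subseteq\mathbb R^2$ be a compact convex set with $f$ in its interior, whose lattice width is attained along $(0,1)$. For $w\in\mathbb R^2$, put*

$$\bar k=\Big\lceil\frac{2q_2}{p_2-q_2}-w_2\Big\rceil.$$

*Then $\pi(w)$ is the least of the four values $\psi(w+k)$ with*

$$k_2\in\{\bar k,\bar k+1\},\qquad k_1\in\lfloor\xi(w_2+k_2)-w_1\rfloor+\{0,1\}.$$

*Proof.* For fixed $k_2$, convexity shows that one of the two stated values of $k_1$ is optimal, as in [14, Proposition 1]. It remains to find an optimal solution with $k_2\in\{\bar k,\bar k+1\}$.

Let $K(t)=t(B-f)-w=\{x:\psi(w+x)\le t\}$ and $\tau=2/(p_2-q_2)$. The second coordinate ranges over $[\tau q_2-w_2,\ \tau q_2-w_2+2]$ on $K(\tau)$. This interval contains $\bar k$ and $\bar k+1$, and has no other integer in its interior.

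Suppose that an optimal $k^*$ has $k_2^*\notin\{\bar k,\bar k+1\}$. Then $k^*\notin\operatorname{int}K(\tau)$, so $\pi(w)\ge\tau$. The body $K(\pi(w))$ thus meets the horizontal lines at heights $\bar k$, $\bar k+1$ and $k_2^*$. By convexity, it meets three consecutive horizontal lattice lines, the middle one being at height $\bar k$ or $\bar k+1$. By Lemma 13, its chord on that line has length at least $1$ and so contains an integer point. This point lies in $K(\pi(w))$ and is therefore optimal. □

**Example 15.** Consider the transformed instance of [14, Example 4]:

$$B=\operatorname{conv}\big\{(\tfrac{16}7,\tfrac37),(\tfrac17,-\tfrac27),(-\tfrac47,\tfrac87)\big\},\qquad f=(\tfrac13,\tfrac12),\qquad w=(0,\tfrac13).$$

The vertical width is $\frac{10}7$. It is the lattice width, because $B$ has a horizontal chord of length $\frac52$. Here $p=(-\frac{19}{21},\frac9{14})$, $q=(-\frac4{21},-\frac{11}{14})$ and $\bar k=-1$. The candidates $k=(-1,-1)$, $(0,-1)$, $(-1,0)$ and $(0,0)$ give the values $\frac{16}7$, $\frac{12}{13}$, $\frac{10}7$ and $\frac45$. Hence $\pi(w)=\frac45$, in agreement with [14]. □

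## 6 Conclusion

After preprocessing, the trivial lifting of any maximal lattice-free set can be evaluated with a number of operations that depends only on the dimension. For rational sets in fixed dimension, the preprocessing takes polynomial time. In the plane, four evaluations of the gauge suffice for every convex body. From dimension three on, linear algorithms need $\Theta(\log\varphi)$ steps in the worst case, and a constant number of binary logarithms and table look-ups removes this cost.

These results count operations rather than bit operations. For irrational sets with $n\ge3$, we prove only that the table is finite. The constants in Algorithm 2 are very large, and we make no claim about its practical speed; the formula of Theorem 14, in contrast, can be implemented directly. We do not know whether the exponent $n-2$ in the size of the table can be lowered.
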